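# Hidden Oscillations in Robust Density Control of Heterogeneous Oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust density controller measures only the total density of a heterogeneous population. We ask what the individual classes of agents do while that density is held at its target. We study the switching controller of Maffettone, Salzano and di Bernardo, with constant mean control flux. The plant is the mean-field model of uncoupled noisy phase oscillators with finitely many natural frequencies, and the target is smooth and positive. For a sufficiently large gain, the total density reaches the target within a prescribed time from every positive $H^1$ initial state. The classes then converge exponentially if the target is uniform or if there are at most two frequencies. Both conditions are sharp. For every nonuniform target, there is an open set of four-frequency populations whose only stationary arrangement is unstable, and the input that holds the density fails to converge for generic initial arrangements. If the target has a single global maximum and a single global minimum, both nondegenerate, then three frequencies suffice and can produce a stable limit cycle with identically zero tracking error. This includes every nonuniform von Mises target.

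## I. Introduction

Density control steers a large group of agents by measuring their spatial distribution and broadcasting one velocity field to all of them. When the agents are identical, the density is the entire macroscopic state. When they differ, it is only an output: the same density can be assembled from the different classes of agents in infinitely many ways, and the controller cannot tell these apart.

Maffettone, Salzano and di Bernardo [1] proposed a switching feedback that treats heterogeneity as a disturbance to be rejected. Their first agent-based example is a population of noisy oscillators with different natural frequencies, steered to a von Mises density. This raises the question of where the rejected heterogeneity goes. Once the total density is on target, do the classes settle, and does the control input settle with them? In the language of nonlinear control [2], is the loop minimum phase?

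One might expect so. The oscillators do not interact, and under any time-independent input each class relaxes exponentially. However, the input that cancels a fluctuation of one class acts on all the others. We show that this induced coupling can destabilize the population, and we determine exactly which targets are immune.

### A. Related Work and Main Contributions

The controller of [1] belongs to the continuification approach [3], [4], surveyed in [5]. Its convergence theorem concerns two bounding systems, in each of which all agents have the same drift. Those systems have no hidden classes. Phase distribution control with a scalar input [6], [7] also describes the population by a single density. We know of no earlier stability analysis of the internal dynamics left by density feedback.

Feedback through a conditional mean drift, which is the form those dynamics take, also occurs in sampling. The adaptive biasing force method converges for gradient forces, and for non-gradient forces under a smallness condition [8]. Projected Langevin dynamics converge to an entropic optimal transport plan [9], [10]. These results do not settle our problem, since a constant drift on a circle is not a gradient and we impose no smallness condition. Oscillations of oppositely driven, directly interacting particles in constricted channels were observed in simulations in [11].

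We borrow two ideas. The first is the resonant coupling of waves by a periodic medium, due to Majda and Rosales [12]. The second is the compactness method for operators with a large skew-adjoint part [13], [14].

For smooth positive targets, positive noise and constant mean control flux, we prove the following.

- A sufficiently large switching gain regulates the total density of the actual heterogeneous population exactly, within a prescribed time. The gain does not depend on the initial state (Theorem 1).
- The loop is minimum phase for all populations **if and only if the target is uniform**. For every other target, four frequencies suffice to destabilize it (Theorems 2 and 3).
- Two frequencies never destabilize it. Three can sustain a stable limit cycle whenever the global maximum and minimum of the target are unique and nondegenerate (Theorems 2 and 4).

Sections II and III introduce the model and the problem. Section IV contains the convergence results. Section V develops a resonance calculation, which gives instability in Section VI and limit cycles in Section VII. Section VIII discusses limitations.

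## II. Mathematical Modeling

Let $\Omega=\mathbb R/2\pi\mathbb Z$. We write $\langle\cdot\rangle$ for the spatial mean and $\|\cdot\|_p$ for the $L^p(\Omega)$ norm. The letters $c,c'$ denote positive constants that may change from line to line.

A *population* consists of $M$ classes with frequencies $\omega_0,\dots,\omega_{M-1}$ and masses $m_j>0$ summing to one. Let $K$ be a bound on $|\omega_j|$. An agent of class $j$ obeys
$$\mathrm dx=[U(x,t)+\omega_j]\,\mathrm dt+\sqrt{2D}\,\mathrm dW. \tag{1}$$
We work throughout with the corresponding mean-field model
$$f_{j,t}+[(U+\omega_j)f_j]_x=Df_{j,xx},\qquad \int_\Omega f_j=m_j. \tag{2}$$
Put $\rho=\sum_j f_j$ and $J=\sum_j\omega_jf_j$. Given a target density $r$ and the error $e=r-\rho$, the controller of [1] is
$$U=\Phi/\rho,\qquad \Phi_x=q:=-k_pe-k_s\operatorname{sign}(e)+\alpha(t), \tag{3}$$
with $k_p,k_s>0$. Where $e=0$, $\operatorname{sign}(e)$ is a measurable selection from $[-1,1]$. Periodicity of $\Phi$ forces $\alpha=k_s\langle\operatorname{sign}(e)\rangle$.

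A *closed-loop solution* is a solution $f\in C([0,\infty);H^1)$ of (2), (3) with $f_t,f_{xx}\in L^2_{\rm loc}([0,\infty);L^2)$, $f_j\ge0$ and $\rho>0$. Its error satisfies
$$e_t=De_{xx}+q+\zeta,\qquad \zeta:=J_x-Dr_{xx}. \tag{4}$$

*Remark 1.* The estimate $\|e(t)\|_2^2\le\|e(0)\|_2^2\exp(-k_pt)$, obtained in [1] for the bounding systems, does not transfer to (2). For a uniform target, [1] allows any $k_s>0$. Take smooth data with $e(0)=0$ and $\operatorname{osc}J_x(0)>2k_s$, where $\operatorname{osc}=\max-\min$. If $e$ remained zero, (4) would give $q=-J_x$, whereas (3) would give $\operatorname{osc}q\le2k_s$. We therefore prove regulation directly in Section IV.

We will use a standard consequence of Duhamel's formula. If $f_t=Df_{xx}+F$ with $F$ bounded in $L^2$, then $f$ is continuous in $C^1$ for $t>0$, and
$$\|f(t)-\exp(tD\partial_x^2)f(0)\|_{C^1}\le c\,t^{1/4}\sup_{s\le t}\|F(s)\|_2,\qquad t\le1. \tag{5}$$

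## III. Problem Statement

The following assumptions hold throughout.

**Assumption 1.** The noise satisfies $D>0$, and $r$ is a smooth, strictly positive probability density.

**Assumption 2.** The constant of integration in (3) is fixed by $\langle\Phi\rangle=b$, where $b\in\mathbb R$ does not depend on time.

In one dimension, [1] leaves this constant free. The Poisson closure used there in higher dimensions corresponds to $b=0$.

Suppose that $\rho\equiv r$ on a time interval. Summing (2) shows that the total flux $\Phi+J-Dr_x$ is independent of $x$. Taking its mean gives
$$U=\frac{C+Dr_x-J}{r},\qquad C=b+\frac1{2\pi}\sum_jm_j\omega_j. \tag{6}$$
We call (2), (6) the *zero dynamics*. They are the same for every controller that holds $\rho=r$ under Assumption 2. Their state space is
$$\mathcal X=\Big\{f\in H^1(\Omega)^M:\ f_j\ge0,\ \sum_jf_j=r,\ \int f_j=m_j\Big\}.$$

**Lemma 1.** *The zero dynamics define a smooth global semiflow on $\mathcal X$ with precompact orbits. If $\|f(0)\|_{C^1}\le R$, then $\sup_t\|f(t)\|_{C^1}$ is bounded in terms of $R,r,D,K,M,b$.*

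*Proof.* Eliminating $f_0=r-\sum_{j\ge1}f_j$ gives a semilinear heat system whose nonlinearity is polynomial from $H^1$ to $L^2$. It is locally well posed, with smooth dependence on the data [15, Ch. 3]. By (6), $f_0$ also solves (2). The maximum principle gives $0\le f_j\le r$, so $U$ is bounded and $\|f_t-Df_{xx}\|_2\le c(1+\|f_x\|_2)$. Hence
$$\tfrac{\mathrm d}{\mathrm dt}\|f_x\|_2^2+D\|f_{xx}\|_2^2\le c(1+\|f_x\|_2^2).$$
Since $\|f_x\|_2^2\le\|f\|_2\|f_{xx}\|_2\le c\|f_{xx}\|_2$, the $H^1$ norm stays bounded. The remaining claims follow from (5) and parabolic smoothing. ∎

**Lemma 2.** *If $\phi_t+(a\phi)_x=D\phi_{xx}$ with $a(x,t)$ bounded and $\int\phi=0$, then $\|\phi(t+1)\|_1\le\vartheta\|\phi(t)\|_1$, where $\vartheta<1$ depends only on $D$ and $\sup|a|$.*

*Proof.* By Aronson's Gaussian lower bound [16], the transition density over one unit of time is at least some $c>0$. Subtracting $c$ from it does not change its action on functions of zero mean, so we may take $\vartheta=1-2\pi c$. ∎

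We call the loop *minimum phase* if one stationary state attracts all solutions in $\mathcal X$. We call a population *internally unstable* if:

- the zero dynamics have exactly one stationary state $f^*$ in $\mathcal X$; and
- the linearization at $f^*$ is invertible and has an eigenvalue with positive real part.

Our problem is to decide when each behavior occurs.

*Remark 2.* Freeze the input at the value (6) associated with a stationary state $f^*$. By Lemma 2, every solution of (2) then converges to $f^*$. Internal instability is therefore created by the feedback.

## IV. Closed-Loop Analysis

### A. Exact regulation of the total density

**Lemma 3.** *If a closed-loop solution has $e(t)\not\equiv0$ for all $t\in(t_1,t_2)$, then*
$$\operatorname{osc}e(t_2)\le\operatorname{osc}e(t_1)-2\int_{t_1}^{t_2}(k_s-\|\zeta\|_\infty)\,\mathrm dt.$$

*Proof.* By continuity we may assume $e\not\equiv0$ on $[t_1,t_2]$. Then $\max e>0$ there, because $e$ has zero mean. Let
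$$\mu(t)=\max e(t_1)+\int_{t_1}^t(\alpha-k_s+\|\zeta\|_\infty).$$
While $\mu>0$, (4) gives $(e-\mu)_t\le De_{xx}$ on $\{e>\mu\}$. Testing with $(e-\mu)_+$ yields $e\le\mu$. In particular $\mu$ cannot reach zero, so $\max e(t_2)\le\mu(t_2)$. The same argument applies to $-e$, with $-\alpha$ in place of $\alpha$. Add the two bounds. ∎

**Theorem 1 (Global regulation in prescribed time).** *Every $H^1$ initial state with $f_j\ge0$ and $\rho>0$ admits a closed-loop solution. For each $t_0>0$ there is $k_*$, depending only on $r,D,K,M,b,k_p,t_0$, such that for $k_s\ge k_*$ every closed-loop solution satisfies $\rho(t)=r$ for all $t\ge t_0$.*

*Proof.* Put $p_j=f_j/\rho\in[0,1]$. Then $f_{j,t}-Df_{j,xx}=-qp_j-\Phi p_{j,x}-\omega_jf_{j,x}$. Whenever $\rho$ has a positive lower bound, this gives
$$\tfrac{\mathrm d}{\mathrm dt}\|f_x\|_2^2+D\|f_{xx}\|_2^2\le c(1+\|q\|_2^2)(1+\|f_x\|_2^2), \tag{7}$$
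with $c$ depending on that bound.

*Step 1: existence.* Replace $\operatorname{sign}(e)$ by $\tanh(ne)$. The resulting system is locally well posed while $\rho>0$, and it preserves $f_j\ge0$. The following bounds hold on bounded time intervals, uniformly for large $n$.

Since $\|e\|_1\le2$, the flux $\Phi$ is bounded. Duhamel's formula for $\rho_t=D\rho_{xx}-(\Phi+J)_x$, together with $|J|\le K\rho$, bounds $\rho$ in $L^\infty$ and then in $C^{1/2}$.

Let $\rho_-=\frac12\min r$. On $\{\rho<\rho_-\}$ we have $q\le-k_p\rho_-+k_s(1-\tanh(n\rho_-))\le0$. The convex nonincreasing function $\Theta(\rho)=(\rho_-/\rho-1)_+^4$ therefore satisfies
$$\frac{\mathrm d}{\mathrm dt}\int\Theta(\rho)\le\frac{K^2}{4D}\int\rho^2\Theta''(\rho)\le c\int(1+\Theta(\rho)).$$
Thus $\int\rho^{-4}$ is bounded. Together with the $C^{1/2}$ bound, this keeps $\rho$ away from zero.

Now (7) bounds $f$ in $L^\infty_tH^1\cap L^2_tH^2$ and $f_t$ in $L^2_tL^2$. The regularized solutions are therefore global, and a subsequence converges locally uniformly. Any weak-$*$ limit of the terms $\tanh(ne)$ is an admissible selection of $\operatorname{sign}(e)$, so the limit is a closed-loop solution.

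Now consider any closed-loop solution. By rescaling time we may take $t_0=5$. From here on, constants are independent of $k_s$ and of the initial state.

*Step 2: a universal error bound.* Testing (4) with $e$ gives
$$\tfrac{\mathrm d}{\mathrm dt}\|e\|_2^2+D\|e_x\|_2^2+2k_s\|e\|_1\le c(1+\|e\|_2^2).$$
Because $e$ vanishes somewhere,
$$\|e\|_\infty^3\le c\|e\|_1\|e_x\|_2^2. \tag{8}$$
With $\|e\|_1\le2$, this implies $\|e\|_2^6\le c\|e_x\|_2^2$. The superlinear damping gives $\|e(t)\|_2\le c$ for $t\ge1$. Consequently $\int_1^5Y\le c$, where
$$Y=\tfrac D2\|e_x\|_2^2+\tfrac{k_p}2\|e\|_2^2+k_s\|e\|_1.$$

*Step 3: a bound independent of the input.* The input cancels in the identity
$$\frac12\frac{\mathrm d}{\mathrm dt}\int\rho p_j^2=\int p_{j,x}(\omega_j-J/\rho)f_j-D\int\rho p_{j,x}^2.$$
The right side is at most $2K^2/D-\frac D2\int\rho p_{j,x}^2$. Hence $a(t):=1+\sum_j\int\rho p_{j,x}^2$ satisfies $\int_0^5a\le c$. From $f_{j,x}=\rho p_{j,x}+p_j\rho_x$ we obtain $\|f_x\|_2^2\le c\,a\,(1+Y)$.

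*Step 4: higher regularity.* Testing (4) with $e_t$ gives
$$\dot Y+\tfrac12\|e_t\|_2^2\le\tfrac12\|\zeta\|_2^2\le c\,a\,(1+Y).$$
Apply Gronwall's inequality from a time in $[1,2]$ at which $Y\le c$. It follows that $Y\le c$ on $[2,5]$ and that $\int_2^5(\|e_t\|_2^2+\|f_x\|_2^2)\le c$. By (8), $\|e\|_\infty^3\le c/k_s$ on $[2,5]$, so $\rho\ge\rho_-$ there for large $k_s$.

We also have $\int\operatorname{sign}(e)e_{xx}\le0$. This follows by smooth monotone approximation of the sign, since $e_{xx}=0$ a.e. on $\{e=0\}$. Thus $\int qe_{xx}\ge0$, and (4) gives $\|q\|_2\le\|e_t-\zeta\|_2$. Therefore $\int_2^5\|q\|_2^2\le c$. Applying Gronwall's inequality to (7), from a suitable time in $[2,3]$, yields
$$\int_3^5\big(\|f_{xx}\|_2^2+\|\zeta\|_\infty^2\big)\le c.$$

*Step 5: reaching and staying.* Let $I=\{t\in(3,5):e(t)\not\equiv0\}$. Summing Lemma 3 over the components of $I$ gives $2k_s|I|\le c$. For large $k_s$ there is therefore $t_*\in(3,5)$ with $e(t_*)=0$ and $\|f(t_*)\|_{C^1}\le c$.

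As long as $e$ remains zero after $t_*$, Lemma 1 gives $\|\zeta\|_\infty\le c<k_s$. If this time interval had a finite endpoint, continuity in $C^1$ would give $\|\zeta\|_\infty<k_s$ slightly beyond it. Lemma 3, applied there to a component of $\{t:e(t)\not\equiv0\}$, would make $\operatorname{osc}e$ negative. Hence $e=0$ for all $t\ge t_*$. ∎

### B. Two minimum-phase cases

By Theorem 1, the zero dynamics govern the long-time behavior at high gain. Classical arguments settle two cases; for the scalar case, compare [17].

**Theorem 2 (Two classes or a uniform target).** *If $M\le2$ or $r$ is constant, the loop is minimum phase. Both $f$ and $U$ converge exponentially, uniformly in $x$.*

*Proof.* The case $M=1$ is trivial. If $M=2$, then $f_1$ solves a scalar viscous conservation law whose flux is quadratic in $f_1$. The difference of two solutions in $\mathcal X$ satisfies the hypotheses of Lemma 2. Comparing a solution with its time translates shows that it converges exponentially in $L^1$ to a stationary state. Comparing two solutions shows that this state is unique.

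If $r$ is constant, let $\mathcal E=\sum_j\int f_j\log(2\pi f_j/m_j)$. For $t>0$,
$$\dot{\mathcal E}=\sum_j\int(U+\omega_j)f_{j,x}-D\sum_j\int\frac{f_{j,x}^2}{f_j}.$$
The first sum vanishes, since $\sum_jf_{j,x}=0$ and $\int f_{j,x}=0$. The logarithmic Sobolev inequality on the circle [18, Sec. 5.7] gives $\dot{\mathcal E}\le-2D\mathcal E$. Pinsker's inequality then gives exponential convergence in $L^1$.

In both cases, interpolation with the $H^1$ bound of Lemma 1 gives uniform convergence. ∎

## V. Resonance Between Dilute Classes

We now consider populations in which class $0$ carries almost all the mass.

### A. Scaling

The zero dynamics depend on the frequencies and on $b$ only through $s_j=\omega_0-\omega_j$ and $C$. Multiplying $(s,C,D)$ by a positive constant only rescales time. For a given $b$, a common shift of the frequencies produces any value of $C$. Thus an example with $C=1$ and some $D>0$ yields an example for every prescribed $D>0$ and $b$.

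Take $C=1$ and put $u=1/r$. From now on, class indices run over $1,\dots,M-1$. Equation (6) becomes
$$U+\omega_j=u-s_j+D\frac{r_x}{r}+u\sum_ls_lf_l.$$
Fix numbers $s_j^0>0$ outside the range of $u$, and a base point $x_0$. Define
$$v_j=u-s_j^0,\qquad \epsilon_j=\operatorname{sign}v_j,\qquad T_j=\int_\Omega\frac{\mathrm dx}{|v_j|},$$
$$w_j=\frac1{T_j|v_j|},\qquad\theta_j(x)=2\pi\epsilon_j\int_{x_0}^xw_j.$$
The flow $\dot x=v_j(x)$ has period $T_j$, invariant density $w_j$ and phase $\theta_j$.

Given detunings $\sigma_j\in\mathbb R$, a number $d>0$ and a small $\eta>0$, set
$$s_j=s_j^0+\eta\sigma_j,\qquad m_j=\eta/s_j,\qquad D=\eta d. \tag{9}$$
In the variables $s_jf_j=\eta(w_j+\psi_j)$ and $\tau=\eta t$, each $\psi_j$ has zero mean, and the zero dynamics are exactly
$$\psi_\tau=\eta^{-1}L\psi+N+\mathcal A\psi+Q(\psi,\psi). \tag{10}$$
Writing $\phi_+=\sum_l\phi_l$, the terms are
$$\begin{aligned}
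(L\phi)_j&=-(v_j\phi_j)_x,\\
N_j&=[d(w_{j,x}-w_jr_x/r)+\sigma_jw_j-uw_+w_j]_x,\\
(\mathcal A\phi)_j&=[d(\phi_{j,x}-\phi_jr_x/r)+\sigma_j\phi_j-uw_+\phi_j-uw_j\phi_+]_x,\\
Q(\phi,\psi)_j&=-\tfrac12[u(\phi_+\psi_j+\psi_+\phi_j)]_x.
\end{aligned}$$

### B. The averaged matrices

Let $\mathcal H$ be the space of complex $L^2$ vectors with zero-mean components, with inner product $(\phi,\psi)=\sum_j\int\phi_j\bar\psi_j/w_j$. Let $V=\mathcal H\cap H^1$, so that $V\subset\mathcal H\subset V'$ with compact embeddings.

For $k\ne0$, let $E_{jk}$ be the vector whose only nonzero component is $w_j\exp(-\mathrm ik\theta_j)$, in position $j$. These vectors form an orthonormal basis of $\mathcal H$, and
$$LE_{jk}=\frac{2\pi\mathrm ik}{T_j}E_{jk}.$$
In particular, $L$ is skew-adjoint.

For $\nu\in\mathbb R$, let $P_\nu$ be the orthogonal projection onto $\ker(L-\mathrm i\nu)$. This space is spanned by those $E_{jk_j}$ for which $k_j=\nu T_j/2\pi$ is a nonzero integer. Note that $P_0=0$. Let $A_\nu$ be the matrix of $P_\nu\mathcal AP_\nu$ in this basis.

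Integration by parts gives
$$(F_x,E_{jk})=-2\pi\mathrm ik\epsilon_j\int F_jw_j\exp(\mathrm ik\theta_j). \tag{11}$$
Since $w_j$ is a function of $r$, we have $\int w_jw_{j,x}=\int w_j^2r_x/r=0$. Therefore
$$(A_\nu)_{jj}=-k_j^2d\gamma_j-2\pi\mathrm ik_j\epsilon_j\int[\sigma_j-u(w_++w_j)]w_j^2,\qquad\gamma_j=4\pi^2\!\int w_j^3, \tag{12}$$
and, for $l\neq j$,
$$(A_\nu)_{jl}=2\pi\mathrm ik_j\epsilon_jG_{jl},\qquad G_{jl}=\int uw_j^2w_l\exp\big(\mathrm i(k_j\theta_j-k_l\theta_l)\big). \tag{13}$$
The detunings allow us to prescribe the imaginary part of the diagonal freely.

### C. From the matrices to the full equation

We allow complex $d$ with $\operatorname{Re}d>0$. Integration by parts gives, locally uniformly in $d$,
$$\operatorname{Re}(\mathcal A\phi,\phi)\le-c'\|\phi\|_V^2+c\|\phi\|_{\mathcal H}^2,\qquad\|Q(\phi,\psi)\|_{V'}\le c\|\phi\|_\infty\|\psi\|_\infty. \tag{14}$$

**Lemma 4.** *Along a sequence $\eta\to0$, suppose that $z^\eta\to z\notin\operatorname{spec}A_\nu$, that $\mathcal B^\eta\to\mathcal A$ in operator norm from $V$ to $V'$, and that $F^\eta\to F$ in $V'$. Then*
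$$S^\eta=z^\eta+\eta^{-1}(\mathrm i\nu-L)-\mathcal B^\eta:V\to V'$$
*has a uniformly bounded inverse for small $\eta$. Moreover, $(S^\eta)^{-1}F^\eta\to(z-A_\nu)^{-1}P_\nu F$ uniformly on $\Omega$.*

*Proof.* Suppose that $S^\eta\phi^\eta=F^\eta$ and $\phi^\eta\rightharpoonup\phi$ in $V$. Multiplying the equation by $\eta$ shows that $\phi=P_\nu\phi$. Applying $P_\nu$ instead removes the singular term and gives $(z-A_\nu)\phi=P_\nu F$.

If $\|\phi^\eta\|_V=1$ and $S^\eta\phi^\eta\to0$, this argument shows that $\phi^\eta\to0$ in $\mathcal H$. By (14) and skew-adjointness of $L$, also $\phi^\eta\to0$ in $V$, a contradiction. Thus $S^\eta$ is uniformly bounded below. It is Fredholm of index zero by (14), and hence invertible. The first paragraph identifies the weak limit of $(S^\eta)^{-1}F^\eta$, and weak convergence in $V$ implies uniform convergence. ∎

Because the lemma allows arbitrary convergent sequences, its conclusions hold locally uniformly in $(z,d)$.

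**Proposition 1.** *The following hold as $\eta\to0$, locally uniformly in $d>0$.*

*(a) The zero dynamics with parameters (9) have exactly one stationary state in $\mathcal X$. The linearization $\mathcal L^\eta$ of (10) there is invertible.*

*(b) Each eigenvalue $z$ of $A_\nu$ gives eigenvalues $\mathrm i\nu/\eta+z+o(1)$ of $\mathcal L^\eta$, with the same total multiplicity. If $z$ is simple, the derivatives with respect to $d$ also converge.*

*(c) Every sequence of eigenvalues of $\mathcal L^\eta$ with nonnegative real parts has a subsequence of the form in (b), for some fixed $\nu$ and $z$.*

*Proof.* (a) With $S=-\eta^{-1}L-\mathcal A$, stationarity reads
$$\psi=S^{-1}\big(N+Q(\psi,\psi)\big). \tag{15}$$
Lemma 4 with $\nu=z=0$ shows that $S^{-1}$ is uniformly bounded and that $\|S^{-1}N\|_\infty\to0$. By (14), the right side of (15) is a contraction on a small fixed ball of $C^0$. Its fixed point $\psi^\eta$ tends to zero, is holomorphic in $d$, and defines a state in $\mathcal X$ for real $d$. The linearization is
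$$\mathcal L^\eta=\eta^{-1}L+\mathcal B^\eta,\qquad\mathcal B^\eta=\mathcal A+2Q(\psi^\eta,\cdot)\to\mathcal A.$$
It is invertible by Lemma 4.

For uniqueness, take any stationary state in $\mathcal X$. The fractions $p_j=f_j/r\in[0,1]$ satisfy
$$Dp_j'=\Big(u-s_j+\sum_ls_lp_l\Big)p_j-c_ju$$
for some constants $c_j$. Integrating, and using $\int p_j=O(\eta)$, gives $c_j=O(\eta)$. If $v_j>0$, evaluation at a maximum of $p_j$ gives $p_j=O(\eta)$.

Let $P$ be the sum of the $p_j$ with $v_j<0$. Fix a large $R$. For small $\eta$, at every point where $P=R\eta$,
$$DP'\le-c'R\eta+c\eta+cR^2\eta^2<0.$$
A periodic function cannot cross a level only downwards, so $P$ never takes this value. Its mean is below $R\eta$, and therefore $P<R\eta$ everywhere.

Thus all stationary $\psi$ are bounded in $L^\infty$, and by (15) also in $V$. Any sequence of them with $\eta\to0$ has a uniformly convergent subsequence. Lemma 4, applied to (15), shows that the limit is zero. Hence they all lie in the contraction ball for small $\eta$.

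(b) Integrate the resolvent of $\mathcal L^\eta$ around a small circle centered at $\mathrm i\nu/\eta+z$. By Lemma 4, the resulting spectral projections satisfy
$$\Pi^\eta F^\eta\to\Pi P_\nu F\quad\text{uniformly, whenever }F^\eta\to F\text{ in }V', \tag{16}$$
where $\Pi$ is the spectral projection of $A_\nu$ at $z$. Since $\mathcal H\subset V'$ is compact, the projections converge in operator norm on $\mathcal H$. Their ranks therefore agree for small $\eta$. A simple eigenvalue is holomorphic in $d$, so Cauchy's formula gives convergence of its derivative.

(c) Let $\mathcal L^\eta\phi^\eta=\lambda^\eta\phi^\eta$ with $\|\phi^\eta\|_{\mathcal H}=1$ and $\operatorname{Re}\lambda^\eta\ge0$. By (14), $\phi^\eta$ is bounded in $V$. Along a subsequence, $\phi^\eta\rightharpoonup\phi\ne0$ and
$$\eta\lambda^\eta=(L\phi^\eta,\phi^\eta)+O(\eta)\to\mathrm i\nu$$
for some real $\nu$. Then $L\phi=\mathrm i\nu\phi$, and
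$$(\lambda^\eta-\mathrm i\nu/\eta)P_\nu\phi^\eta=P_\nu\mathcal B^\eta\phi^\eta\to A_\nu\phi.$$
Since $P_\nu\phi^\eta\to\phi\neq0$, the scalar factor converges to an eigenvalue of $A_\nu$. ∎

## VI. Instability for Every Nonuniform Target

We first record what internal instability means for the nonlinear system. A set is *residual* if it contains a countable intersection of open dense sets.

**Lemma 5.** *Internal instability persists under small changes of the population. For an internally unstable population, the input (6) has no limit in $L^2$ as $t\to\infty$ for a residual set of initial states in $\mathcal X$.*

*Proof.* A stationary state satisfies $Df_j'=(U+\omega_j)f_j-\langle(U+\omega_j)f_j\rangle$. Stationary states are therefore bounded in $C^2$, locally uniformly in the parameters. By compactness, those of nearby populations are close to $f^*$. The implicit function theorem gives existence and uniqueness, and the spectral conditions persist.

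Suppose that $U(t)$ converges along an orbit. Its limit set consists of bounded entire solutions of (2) with a time-independent input. These are stationary by Lemma 2, so $f(t)\to f^*$.

Let $\mathcal S$ be the time-one map. Let $\Pi_u\ne0$ be the spectral projection of $\mathcal S'(f^*)$ for the eigenvalues outside the closed unit disc. In an adapted norm, any two orbits of $\mathcal S$ that remain in a small closed ball $B$ around $f^*$ satisfy
$$\|\Pi_u(f-\tilde f)\|\le\|(1-\Pi_u)(f-\tilde f)\|. \tag{17}$$
Otherwise the reverse inequality would persist under iteration, and the left side would grow geometrically.

Every initial state converging to $f^*$ belongs to one of the closed sets
$$Z_n=\{f\in\mathcal X:\mathcal S^lf\in B\text{ for all }l\ge n\}.$$
Suppose that $Z_n$ has interior in $\mathcal X$. It then has an interior point $f$ with all components positive. By (17), the range of $(\mathcal S^n)'(f)$ lies in a proper closed cone of the tangent space.

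However, this range is dense. The linearized equation is a heat system with bounded lower-order coefficients, and its adjoint evolution is injective by backward uniqueness [19], [15, Sec. 7.3]. This contradiction shows that each $Z_n$ is nowhere dense. ∎

The next lemma turns an imbalance around a three-cycle into an instability. It is related to the theory of stable determinantal polynomials [20]; we give a direct proof.

**Lemma 6.** *Let $H$ be a complex $3\times3$ matrix with zero diagonal. Put $X_+=H_{12}H_{23}H_{31}$ and $X_-=H_{21}H_{32}H_{13}$. If $X_+\ne\overline{X_-}$, then $\mathrm i(H+\Sigma)$ has an eigenvalue with positive real part for some real diagonal matrix $\Sigma$.*

*Proof.* The trace of $H+\Sigma$ is real, so it suffices to find a nonreal eigenvalue. Suppose there is none for any $\Sigma$. Put $a_1=H_{23}H_{32}$, $a_2=H_{13}H_{31}$, $a_3=H_{12}H_{21}$ and $X=X_++X_-$. Then
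$$\det\big(H+\operatorname{diag}(t_1,t_2,t_3)\big)=t_1t_2t_3-\sum_ja_jt_j+X$$
is real for all real $t_j$. Hence $a_j$, $X$ and $X_+X_-=a_1a_2a_3$ are real. The numbers $X_\pm$ are the roots of a real quadratic and are not conjugate, so they are real and distinct. Replacing $H$ by $-H$ if necessary, assume $X\ge0$.

For $\Sigma=\operatorname{diag}(0,0,t)$, the characteristic polynomial is
$$(\lambda^2-a_3)(t-\lambda)+(a_1+a_2)\lambda+X.$$
As $t\to\infty$, two roots tend to $\pm\sqrt{a_3}$, so $a_3\ge0$. If $a_3=0$, then $X>0$ and two roots satisfy $\sqrt t\,\lambda\to\pm\mathrm i\sqrt X$. Thus $a_3>0$, and likewise $a_1,a_2>0$.

Let $p=\sqrt{a_1a_2a_3}$. Since $X_+\ne X_-$, we have $X>2p$. For $t_j=p/a_j$, the characteristic polynomial is
$$\lambda^2(t_1+t_2+t_3-\lambda)+X-2p.$$
It has only one real root, which is simple. This is a contradiction. ∎

**Theorem 3 (Only the uniform target is always safe).** *Let $r$ be nonconstant. For every $D>0$ and $b\in\mathbb R$, there is a nonempty open set of internally unstable four-class populations. For each of them, the input (6) fails to converge for a residual set of initial states in $\mathcal X$.*

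*Consequently, the loop is minimum phase for all populations if and only if $r$ is uniform.*

*Proof.* Write $\hat h(n)=\langle h\exp(-\mathrm inx)\rangle$ and $g=u(u-\langle u\rangle)$. For integers with $n_1+n_2+n_3=0$, define
$$\Xi(n)=n_1\hat g(n_1)\hat u(n_2)\hat u(n_3)+n_2\hat u(n_1)\hat g(n_2)\hat u(n_3)+n_3\hat u(n_1)\hat u(n_2)\hat g(n_3).$$
Parseval's identity and integration by parts give
$$\sum_{n_1+n_2+n_3=0}n_1n_2n_3\,\Xi(n)=3\langle g_{xx}u_x^2\rangle=4\langle u_x^4\rangle>0. \tag{18}$$
So $\Xi(n)\ne0$ for some triple of nonzero integers. Choose positive integers $k_j$ with $k_1-k_2=n_1$, $k_2-k_3=n_2$ and $k_3-k_1=n_3$.

For large $\nu$, choose $s_j^0>\max u$ so that $T_j=2\pi k_j/\nu$. All three dilute classes then resonate at frequency $\nu$, and $\epsilon_j=-1$. With $x_0=0$, expanding $1/(s_j^0-u)$ gives
$$2\pi w_j=1+\frac{k_j}{\nu}(u-\langle u\rangle)+O(\nu^{-2}),\qquad\theta_j=-x+O(\nu^{-1}).$$
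By (13),
$$G_{jl}-\overline{G_{lj}}=\int uw_jw_l(w_j-w_l)\exp\big(\mathrm i(k_j\theta_j-k_l\theta_l)\big).$$
It follows that
$$\begin{aligned}
4\pi^2G_{jl}&=\hat u(k_j-k_l)+O(\nu^{-1}),\\
4\pi^2\big(G_{jl}-\overline{G_{lj}}\big)&=\nu^{-1}(k_j-k_l)\,\hat g(k_j-k_l)+O(\nu^{-2}).
\end{aligned}$$
Therefore
$$G_{12}G_{23}G_{31}-\overline{G_{21}G_{32}G_{13}}=\frac{\Xi(n)}{(2\pi)^6\nu}+O(\nu^{-2}).$$
Fix $\nu$ so large that this is nonzero. Lemma 6 then applies to the matrix with off-diagonal entries $H_{jl}=-2\pi k_jG_{jl}$.

By (12) and (13), we can choose the detunings so that $A_\nu$, evaluated at $d=0$, equals the unstable matrix $\mathrm i(H+\Sigma)$. Fix $d>0$ small enough that $A_\nu$ remains unstable. By Proposition 1(a) and (b), the population (9) is internally unstable for small $\eta$.

The scaling of Section V-A gives the prescribed $D$ and $b$. Lemma 5 and Theorem 2 complete the proof. ∎

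## VII. Hidden Limit Cycles

For a class of targets that includes the one used for oscillators in [1], two dilute classes are enough, and we can identify a stable motion.

### A. Three frequencies

We use the Hopf theorem for semilinear parabolic equations [15, Chs. 6 and 8], [21, Ch. 3] in the following form. Consider $\phi_\tau=\mathcal L(d)\phi+Q(\phi,\phi)$. Suppose that, at $d=d_H$:

- the spectrum consists of a simple pair $\lambda,\bar\lambda\in\mathrm i\mathbb R\setminus\{0\}$ and a remainder in the open left half-plane;
- $\partial_d\operatorname{Re}\lambda<0$;
- $\operatorname{Re}\ell<0$, where $\xi$ and $\Pi$ are an eigenvector and the spectral projection for $\lambda$, and

$$\ell\,\xi=\Pi\Big[2Q\big(\bar\xi,(2\lambda-\mathcal L)^{-1}Q(\xi,\xi)\big)-4Q\big(\xi,\mathcal L^{-1}Q(\xi,\bar\xi)\big)\Big]. \tag{19}$$

Then, for $d$ slightly below $d_H$, there is a small periodic orbit whose nontrivial Floquet multipliers lie inside the unit disc. It is orbitally exponentially stable and persists under small changes of the parameters. In (10), rescaling time by $d$ removes the parameter from the principal part, so this theorem applies.

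**Theorem 4 (Stable oscillation with zero tracking error).** *Suppose that $r$ attains its maximum at a single point and its minimum at a single point, with $r_{xx}\ne0$ at both. For every $D>0$ and $b\in\mathbb R$, there is a nonempty open set of internally unstable three-class populations with the following properties.*

*(i) The zero dynamics have a nonconstant, orbitally exponentially stable periodic orbit $\Gamma$. Along it, $U$ is periodic and nonconstant in time.*

*(ii) For all sufficiently large $k_s$, the orbit $\Gamma$ solves the closed loop (2), (3). It attracts every closed-loop solution of the same population that starts sufficiently close to it in $C^1$.*

*Proof.* Let $x_1$ and $x_2$ be the minimum and maximum points of $u$, and take $x_0$ different from both. Put
$$u_j=u(x_j),\qquad a_j=\tfrac12|u_{xx}(x_j)|,\qquad\Delta=u_2-u_1.$$
For large $T$, choose $0<s_1^0<u_1$ and $s_2^0>u_2$ with $T_1=T_2=T$. The two dilute classes rotate in opposite directions: $\epsilon_1=1$ and $\epsilon_2=-1$. Choose $\sigma_j$ to cancel the imaginary part of (12). We first take $T$ large and then $\eta$ small.

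Write $A^{(k)}=A_{2\pi k/T}$. For $l\ne j$, its entries are
$$A^{(k)}_{jj}=-k^2d\gamma_j,\qquad A^{(k)}_{jl}=\mathrm ik\epsilon_jg_j\chi_j(k),\qquad g_j=2\pi\int uw_j^2w_l.$$
Here $\chi_j(k)$ is the mean of $\exp(\mathrm ik(\theta_j-\theta_l))$ under the probability density proportional to $uw_j^2w_l$. In particular, $|\chi_j(k)|\le1$. We also put $\beta_j=2\pi\int uw_j^3$.

*Step 1: the limit $T\to\infty$.* Define $h_j>0$ by $|v_j(x_j)|=a_jh_j^2$. The hypothesis gives $|u(x)-u_j|\ge c\operatorname{dist}(x,x_j)^2$ on $\Omega$. Substituting $x=x_j+h_jy$ and using dominated convergence, we find
$$T\sim\frac{\pi}{a_jh_j},\qquad h_jw_j(x_j+h_jy)\to\frac1{\pi(1+y^2)}.$$
On the same scale,
$$Tw_l\to1/\Delta,\qquad\exp(\mathrm i\theta_l)\to1,\qquad\exp(\mathrm i\theta_j)\to-\exp(2\mathrm i\epsilon_j\arctan y).$$
Outside a fixed neighborhood of $x_j$ we have $w_j=O(1/T)$, so that region contributes $O(T^{-2})$ to $g_j$. Hence
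$$\gamma_j\sim\frac{3a_j^2T^2}{2\pi^2},\qquad\beta_j\sim\frac{u_j\gamma_j}{2\pi},\qquad g_j\to g_j^\infty=\frac{u_ja_j}{\pi\Delta}. \tag{20}$$
In the variable $\varphi=2\arctan y$, the probability measure defining $\chi_j$ tends to $(1+\cos\varphi)\,\mathrm d\varphi/2\pi$. Therefore
$$\chi_j(1)\to-\tfrac12,\qquad\chi_j(2)\to0. \tag{21}$$

*Step 2: the critical eigenvalue.* Define $d_0$ by $4d_0^2\gamma_1\gamma_2=g_1g_2$, and write $d=\delta d_0$. By (20), $d_0\to0$, while $d_0\gamma_j$ and $d_0\beta_j$ have positive limits $\gamma_j^\infty$ and $\beta_j^\infty$. By (21),
$$A^{(1)}\to\begin{pmatrix}-\delta\gamma_1^\infty&-\mathrm ig_1^\infty/2\\ \mathrm ig_2^\infty/2&-\delta\gamma_2^\infty\end{pmatrix},\qquad A^{(2)}\to-4\delta\operatorname{diag}(\gamma_1^\infty,\gamma_2^\infty).$$
The eigenvalues of the first limit solve
$$(z+\delta\gamma_1^\infty)(z+\delta\gamma_2^\infty)=\gamma_1^\infty\gamma_2^\infty.$$
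At $\delta=1$, one is negative. The other is zero and has a negative derivative in $\delta$. Its spectral projection $\Pi^\infty$ has positive diagonal entries
$$\Pi^\infty_{jj}=\frac{\gamma_l^\infty}{\gamma_1^\infty+\gamma_2^\infty},\qquad l\ne j.$$
Thus, for large $T$, a simple eigenvalue $z$ of $A^{(1)}$ crosses the imaginary axis transversally at some $\delta_T\to1$, with $z(\delta_T)\to0$. At the crossing, the other eigenvalue of $A^{(1)}$ and both eigenvalues of $A^{(2)}$ have negative real part.

The same is true of every $A^{(k)}$ with $k\ge3$, provided $\delta>2/3$. Indeed, if $\operatorname{Re}z\ge0$, then
$$|(z+k^2d\gamma_1)(z+k^2d\gamma_2)|\ge\tfrac14k^4\delta^2g_1g_2>k^2g_1g_2\ge|A^{(k)}_{12}A^{(k)}_{21}|.$$
Negative values of $k$ give the complex conjugate matrices.

By Proposition 1(b) and (c), for small $\eta$ the operator $\mathcal L^\eta$ satisfies the first two hypotheses of the Hopf theorem at some $d_H\to\delta_Td_0$.

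*Step 3: the cubic coefficient.* Let $\phi$ and $\psi$ lie in the harmonics $k$ and $k'$, and identify them with their coordinate vectors in $\mathbb C^2$. Let $Q_{k+k'}$ denote the projection of $Q$ onto the harmonic $k+k'$. By (11),
$$Q_{k+k'}(\phi,\psi)_j=\mathrm i(k+k')\epsilon_j\big[\beta_j\phi_j\psi_j+O(g_j|\phi||\psi|)\big]. \tag{22}$$

Let $\xi$ be a unit critical eigenvector of $A^{(1)}$ at $\delta_T$, and use $\Pi^\eta\xi$ as the eigenvector in (19). Since $P_0=0$, Lemma 4 and (14) show that the second term of (19) tends to zero as $\eta\to0$. Lemma 4 at the second harmonic, together with (16), then gives $\ell\to\ell_T$, where
$$\ell_T\,\xi=2\Pi\,Q_1\big(\bar\xi,(2z-A^{(2)})^{-1}Q_2(\xi,\xi)\big).$$

Now let $T\to\infty$, choosing $\xi\to\xi^\infty$. By (22),
$$d_0\big[(2z-A^{(2)})^{-1}Q_2(\xi,\xi)\big]_j\to\frac{\mathrm i\epsilon_j\beta_j^\infty(\xi_j^\infty)^2}{2\gamma_j^\infty}.$$
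A second use of (22) gives $d_0^2\ell_T\xi\to-\Pi^\infty\Lambda\xi^\infty$, where $\Lambda$ is diagonal with entries $(\beta_j^\infty)^2|\xi_j^\infty|^2/\gamma_j^\infty$. Since $\Pi^\infty$ has rank one,
$$d_0^2\ell_T\to-\sum_j\Lambda_{jj}\Pi^\infty_{jj}<0.$$

Fix $T$ large and then $\eta$ small. All hypotheses of the Hopf theorem hold, so there is a stable periodic orbit $\Gamma$ for $d$ slightly below $d_H$. It lies in $\mathcal X$, because it is close to a stationary state with positive components. For these $d$, the population is internally unstable.

If $U$ were constant in time along $\Gamma$, Lemma 2 would force $\Gamma$ to be stationary. Rescaling, persistence of $\Gamma$ and Lemma 5 now give (i) on an open set of populations.

*Step 4: the switching controller.* Let $R=1+\max_\Gamma\|f\|_{C^1}$. By Lemma 1, for large $k_s$ we have $\|\zeta\|_\infty\le k_s-1$ on the $C^1$ ball of radius $R$, and along all solutions of the zero dynamics starting in it. Those solutions satisfy (3) with $\operatorname{sign}(e)=\zeta/k_s$ and $\alpha=0$.

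Consider a closed-loop solution starting near $f^\Gamma\in\Gamma$. While it stays in that ball and $\rho\ge\frac12\min r$, (5) gives
$$\|f(t)-f^\Gamma\|_{C^1}\le\|f(0)-f^\Gamma\|_{C^1}+ct^{1/4},\qquad t\le1,$$
where $c$ may depend on $k_s$. If the initial distance is small, Lemma 3 shows that $e$ vanishes by time $\operatorname{osc}e(0)$, when $f$ is still close to $\Gamma$. The error then remains zero, as in Step 5 of the proof of Theorem 1. From that time on the solution follows the zero dynamics, so it converges to $\Gamma$. ∎

*Remark 3.* The coordinate $(\psi,E_{j1})$ is the Kuramoto order parameter of class $j$, measured in the phase $\theta_j$. The bifurcation is thus an onset of partial synchronization. One dilute class lingers at the peak of the target and the other at its trough. When a cluster of either class passes the place where the other lingers, the compensating input changes the waiting time there.

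### B. Application to von Mises targets

Let $r=Z^{-1}\exp(\kappa\cos x)$ with $\kappa>0$; the oscillator example in [1] has $\kappa=2$. Theorem 4 applies, with
$$u_1=Z\exp(-\kappa),\qquad u_2=Z\exp(\kappa),\qquad a_j=\kappa u_j/2.$$
Also $\eta=\sqrt{s_1s_2m_1m_2}\sim Z\sqrt{m_1m_2}$. With time normalized so that $C=1$, (20) gives the noise level at which the limit cycle appears:
$$D_H=\frac{\pi\sqrt{m_1m_2}}{3\kappa\sinh(\kappa)\,T^2}\,(1+o(1)),$$
as first $\eta\to0$ and then $T\to\infty$. Just below this level, the classes and the control input oscillate indefinitely along $\Gamma$, while the measured density is exactly the von Mises profile.

## VIII. Conclusions

At sufficiently high gain, the switching controller of [1] regulates the total density of a heterogeneous oscillator population exactly. The population itself need not come to rest. Under Assumptions 1 and 2, the uniform density is the only target for which every population settles. Two is the largest number of classes for which settling is guaranteed at every target. The obstruction lies in the zero dynamics, so it is shared by every controller that holds the density exactly with constant mean flux.

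The results have several limitations. They concern the mean-field model on the circle, and the gain in Theorem 1 is not explicit. The unstable populations we construct have dilute, nearly resonant classes and nonzero total flux $C$. Their frequencies are large compared with $D$, and the limit cycles have small amplitude. We claim no instability for $C=0$, or for the particular frequency distribution simulated in [1].

Two questions remain open. Do three classes suffice for every nonuniform target? Can a time-dependent mean flux $b(t)$, the only freedom left once $\rho=r$, stabilize the classes without measuring them?
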